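# Byzantine-Resilient Federated Zero-Order Optimization with Linear Speedup and Optimal Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly convex federated learning in dimension $d$ with condition number $\kappa$. Each of $m$ clients holds $n$ samples and can only evaluate its loss, and a fraction $\alpha$ of the clients is Byzantine. The convergence theorem of CyBeR-0 needs order $d\kappa$ evaluations per client. We give an algorithm, SPLIT-0, that works with any per-client budget $q$ above $\tilde O(1+d\sqrt\kappa/m)$. For $mn\ge d$, its normalized error is $\tilde O\big(\sqrt{1+d/q}\,(\alpha/\sqrt n+\sqrt{d/(mn)})\big)$, which we prove optimal up to logarithmic factors. A polynomial-time variant has one additional term, $\tilde O(\sqrt{\alpha/n})$.

## 1 Introduction

In federated learning, a federator trains a model on data that stay with the clients. Some clients may be Byzantine and send arbitrary messages. Others may lack the memory for backpropagation, which motivates zero-order methods that use only values of the loss.

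Delgado Neto, Egger, Bakshi and Bitar [1] address both problems with CyBeR-0. All clients compute finite differences along the same random directions, and the federator takes a trimmed mean for each direction. Their main theorem gives linear convergence to an error floor for strongly convex losses and IID data. Since the clients answer identical queries, adding clients does not reduce the work of any one of them. The same holds for robust first-order methods [3, 4] run with finite-difference gradients. Acceleration would lower their cost from $d\kappa$ to $d\sqrt\kappa$, but every client would still compute a gradient at every step.

We introduce SPLIT-0, which divides this work among the clients. Let $\lambda$ be the strong convexity parameter and $\sigma$ the directional noise level of a sample gradient, and suppose $mn\ge d$. For every budget $q$ above $\tilde O(1+d\sqrt\kappa/m)$ evaluations per client, SPLIT-0 achieves

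$$
\|\hat{\mathbf w}-\mathbf w^*\|_2=\tilde O\left(\frac{\sigma}{\lambda\sqrt n}\sqrt{1+\frac dq}\,\Big(\alpha+\sqrt{\frac dm}\Big)\right). \tag{1}
$$

No protocol with this budget improves on (1) by more than logarithmic factors, even with unlimited communication. Summed over all clients, the cost that depends on $\kappa$ is $\tilde O(d\sqrt\kappa)$. This is the cost of accelerated zero-order optimization on one reliable, noiseless machine [5].

**Table 1.** Guarantees for $mn\ge d$, without logarithmic factors. A gradient is charged $d$ evaluations. The result of [4] needs only bounded covariance, while the others assume sub-exponential noise.

| Method | Evaluations per client | Error, in units of $\sigma/(\lambda\sqrt n)$ |
|---|---|---|
| CyBeR-0 [1] | $d\kappa$ | $d^{3/2}(\alpha+1/\sqrt m)$ |
| Trimmed mean [3] | $d\kappa$ | $d(\alpha+1/\sqrt m)$ |
| Filtering [4] | $d\kappa$ | $\sqrt\alpha+\sqrt{d/m}$ |
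| SPLIT-0, polynomial time | $d+d\sqrt\kappa/m$ | $\sqrt\alpha+\sqrt{d/m}$ |
| SPLIT-0, polynomial time | any $q\ge 1+d\sqrt\kappa/m$ | $\sqrt{1+d/q}\,(\alpha+\sqrt{d/m})+\sqrt\alpha$ |
| SPLIT-0, exhaustive | any $q\ge 1+d\sqrt\kappa/m$ | $\sqrt{1+d/q}\,(\alpha+\sqrt{d/m})$ |
| Lower bound | any $q$ | $\sqrt{1+d/q}\,(\alpha+\sqrt{d/m})$ |

The difficulty is that a step collects only $\tilde O(d)$ numbers from the whole network. These are too few to estimate a gradient to the final accuracy. We therefore allow inaccurate steps and use an online filter to keep their errors from accumulating in any fixed direction.

## 2 Problem Setting

**Notation.** We write $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The unit sphere of $\mathbb R^d$ is $\mathbb S^d$, and $\Pi_{\mathcal W}$ is the Euclidean projection onto $\mathcal W$. For a positive semidefinite matrix $M$, let $\|\mathbf v\|_M=(\mathbf v^\intercal M\mathbf v)^{1/2}$.

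**Federated Learning.** Client $i\in[m]$ holds samples $\boldsymbol\gamma^{i,1},\dots,\boldsymbol\gamma^{i,n}$ and has the local loss $F_i(\mathbf w)=\frac1n\sum_j f(\mathbf w;\boldsymbol\gamma^{i,j})$. An *evaluation* computes $F_i$ at one point. A directional derivative also counts as one evaluation. A protocol has *budget* $q$ if every client accesses its data through at most $q$ evaluations in total.

**Adversarial Model.** Fix $\epsilon>0$ and $0\le\alpha\le\frac12-\epsilon$. The constants $C,c,C_0,C_1,C_2$ are positive and depend only on $\epsilon$. The values of $C$ and $c$ may change between occurrences.

**Definition 2.1 (Attack Model).** Before training, the adversary chooses $\mathcal B\subseteq[m]$ with $|\mathcal B|\le\alpha m$. The clients in $\mathcal B$ send arbitrary answers. The adversary knows the distribution, all data, and all current and past queries and answers. It does not know the federator's future random choices.

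## 3 Robust Zero-Order Federated Learning with Divided Queries

Each step first computes a rough *pilot* estimate of the gradient and then corrects it. A positive semidefinite *test matrix* $\bar M$ specifies the directions in which the pilot must be accurate and the corrections must be small. Fix a block size $k\in[d]$ and put $b=\lfloor d/k\rfloor$. The remaining parameters are set in Section 4.1.

**Definition 3.1 (Zero-Order Query).** An honest client $i$ answers a query $(\mathbf y,\mathbf z)$, where $\mathbf z\in\mathbb S^d$, with
$$
\frac{F_i(\mathbf y+\mu\mathbf z)-F_i(\mathbf y-\mu\mathbf z)}{2\mu}\quad\text{if }\mu>0,\qquad \langle\nabla F_i(\mathbf y),\mathbf z\rangle\quad\text{if }\mu=0.
$$

**Definition 3.2 (Pilot).** Let $\mathbf z_1,\dots,\mathbf z_d$ be an orthonormal eigenbasis of $\bar M$. For each $r$, send $(\mathbf y,\mathbf z_r)$ to $\lceil C_2\ell\rceil$ clients drawn uniformly with replacement, and let $c_r$ be a median of their answers. The pilot is $\mathbf c=\sum_r c_r\mathbf z_r$.

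**Definition 3.3 (Filtered Corrections).** After computing $\mathbf c$, draw a uniformly random orthonormal basis and divide its first $bk$ vectors into blocks $Z_1,\dots,Z_b$ of size $k$. Send each block to an independently and uniformly drawn client, and collect its answers $a_{\mathbf z}$ at the point $\mathbf y$. Set
$$
\mathbf Y_j=\frac dk\sum_{\mathbf z\in Z_j}\big(a_{\mathbf z}-\langle\mathbf c,\mathbf z\rangle\big)\mathbf z .
$$
Replace $\mathbf Y_j$ by $\mathbf 0$ unless $\|\mathbf Y_j\|_{\bar M}\le\theta$ and $\|\mathbf Y_j\|_2\le\sqrt b\,U$.

---

**Algorithm 1: SPLIT-0**

**Input:** $\mathbf a_0\in\mathcal W$, block size $k$, epoch length $T$.

For each epoch $p=0,\dots,P-1$:

1. Set $\mathcal W_p=\{\mathbf w\in\mathcal W:\|\mathbf w-\mathbf a_p\|_2\le R_p\}$, $\mathbf w_0=\mathbf x_0=\mathbf a_p$ and $M_1=I/d$.
2. For $t=1,\dots,T$:
   - Set $\mathbf y_t=\frac{t-1}{t+1}\mathbf w_{t-1}+\frac2{t+1}\mathbf x_{t-1}$ and $\mathbf v_t=(\mathbf x_{t-1}-\mathbf a_p)/R_p$.
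   - Set $\bar M_t=M_t+\mathbf v_t\mathbf v_t^\intercal$.
   - Compute the pilot $\mathbf c_t$ and the corrections $\mathbf Y_{t,1},\dots,\mathbf Y_{t,b}$ at $\mathbf y_t$, with test matrix $\bar M_t$.
   - Set $\hat{\mathbf g}_t=\mathbf c_t+\frac1b\sum_j\mathbf Y_{t,j}$ and $Q_t=\frac1b\sum_j\mathbf Y_{t,j}\mathbf Y_{t,j}^\intercal$.
   - Let $M_{t+1}$ be $\exp\big(\eta U^{-2}\sum_{t'\le t}Q_{t'}\big)$, normalized to have trace one.
   - Set $\mathbf x_t=\Pi_{\mathcal W_p}(\mathbf x_{t-1}-t\hat{\mathbf g}_t/\Gamma)$ and $\mathbf w_t=\frac{t-1}{t+1}\mathbf w_{t-1}+\frac2{t+1}\mathbf x_t$.
3. Set $\mathbf a_{p+1}=\mathbf w_T$.

**Output:** $\hat{\mathbf w}=\mathbf a_P$.

---

**Exhaustive Variant.** Let $\mathcal N$ be a $1/\sqrt{dT}$-net of $\mathbb S^d$ with at most $(1+2\sqrt{dT})^d$ points. In each step, this variant runs Definition 3.3 a second time, with the same pilot and fresh randomness, to obtain *twins* $\mathbf Y'_{t,j}$. It defines
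$$
\psi_t(\mathbf h)=\frac1b\sum_j\min\Big\{\big(|\langle\mathbf h,\mathbf Y_{t,j}-\mathbf Y'_{t,j}\rangle|-2\theta\big)_+,\ \Lambda\Big\}
$$
and maintains the distribution $\pi_t(\mathbf h)\propto\exp\big(\sum_{t'<t}\psi_{t'}(\mathbf h)/\Lambda\big)$ on $\mathcal N$. Its test matrix is
$$
\bar M_t=M_t+\mathbf v_t\mathbf v_t^\intercal+\sum_{\mathbf h\in\mathcal N}\pi_t(\mathbf h)\,\mathbf h\mathbf h^\intercal .
$$
The rest of the algorithm is unchanged.

### 3.1 Properties of SPLIT-0

**Byzantine Resilience.** If corrections are repeatedly large in one direction, $M_t$ puts more weight there and further large corrections are rejected. The projection noise of honest corrections is nearly isotropic, so it favors no direction.

**Evaluation and Communication Efficiency.** A step uses $O(d\ell)$ queries in the entire network. Each costs at most two evaluations and one uplink scalar, so our evaluation bounds also bound the uplink. We claim no saving in rounds or downlink. There are $2PT$ rounds, and the pilot directions must be transmitted, whereas CyBeR-0 derives its directions from a seed.

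**Memory and Computation.** For $\mu>0$, clients run only forward passes. The federator stores $d\times d$ matrices, and a step needs a constant number of matrix decompositions and one projection. Given this projection, Algorithm 1 runs in polynomial time in real arithmetic. The exhaustive variant takes time exponential in $d$ at the federator.

## 4 Theoretical Analysis

We first bound the accumulated error of the gradient estimates. We then deduce convergence and show that the resulting error is optimal.

### 4.1 Preliminaries

**Assumption 4.1 (Data and Domain).** All samples are IID. The set $\mathcal W\subset\mathbb R^d$ is convex and compact, with diameter $D$. We write $F(\mathbf w)=\mathbb E f(\mathbf w;\boldsymbol\gamma)$, and $\mathbf w^*$ minimizes $F$ over $\mathcal W$.

**Assumption 4.2 (Smoothness and Strong Convexity).** Each $f(\cdot;\boldsymbol\gamma)$ is $L$-smooth on $\mathbb R^d$. The function $F$ is $L_F$-smooth and $\lambda$-strongly convex. We put $\kappa=L_F/\lambda$.

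**Assumption 4.3 (Sub-Exponentiality).** For all $\mathbf w\in\mathcal W$, $\mathbf z\in\mathbb S^d$ and $|x|\le1/\sigma$,
$$
\mathbb E\exp\big(x\langle\mathbf z,\nabla f(\mathbf w;\boldsymbol\gamma)-\nabla F(\mathbf w)\rangle\big)\le \exp(\sigma^2x^2/2).
$$

The scalar estimate of [1], read as a signed coefficient, includes a factor $d$. Their parameter $v$ therefore corresponds to $d\sigma$, which is the conversion used in Table 1. We do not need their Lipschitz conditions on that estimate, or the condition $\nabla F(\mathbf w^*)=0$.

The federator knows the parameters above. Fix $\delta\in(0,1)$, and take
$$
\ell\ge\log\Big(\frac{3mndT}{\delta}\Big(1+\frac{LD}\sigma\Big)\Big),\qquad 0\le\mu\le\frac{\sigma}{Ld\sqrt{mn}} .
$$
Define
$$
s=\frac\sigma{\sqrt n}\sqrt{1+\frac d{mn}},\qquad \rho=\alpha+\sqrt{\frac dm},\qquad \omega=1+\frac dm,\qquad \beta=\alpha+\frac{\epsilon d}{2(m+d)} .
$$
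The noise scales are $A=C_0s\ell$, $B=A\sqrt\omega$ and $H=A\sqrt d$. The filter uses
$$
\theta=C_1\Big(B+\frac{\ell H}{\sqrt k}\Big),\qquad U=C_1\ell H,\qquad \eta=\max\{\beta,1/T\},\qquad \Lambda=B\sqrt{T/d}.
$$
The constants $C_0,C_1,C_2$ are sufficiently large. The optimizer uses $P=\lceil2\ell\rceil$, $\Gamma=\lambda T^2/16$ and $R_p=\max\{2^{-p}D,\,64\Delta/\lambda\}$, with $\Delta$ as in (2) below.

Set $\chi=1$ for Algorithm 1 and $\chi=0$ for the exhaustive variant.

### 4.2 Robustness Error Bound

Let $\mathbf e_t=\hat{\mathbf g}_t-\nabla F(\mathbf y_t)$.

**Theorem 4.4 (Robustness Error Bound).** Under Assumptions 4.1–4.3, the data have the following property with probability at least $1-e^{-10\ell}$. Condition on the data and on the history before an epoch. Fix any $\mathbf u\in\mathbb S^d$, which the federator need not know. Then, with probability at least $1-e^{-7\ell}$,
$$
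\max_t\|\mathbf e_t\|_2\le\sqrt T\Delta,\qquad
\Big|\sum_{t=1}^T t\langle\mathbf e_t,\mathbf u\rangle\Big|+\Big|\sum_{t=1}^T t\langle\mathbf e_t,\mathbf v_t\rangle\Big|\le T^2\Delta,
$$
where
$$
\Delta=Cs\ell^3\Big(\rho\sqrt{\frac dk}+\sqrt{\frac dT}+\chi\sqrt\alpha\Big). \tag{2}
$$

We prove this in Appendix A.1.

### 4.3 Convergence Analysis

**Theorem 4.5 (Convergence).** Suppose Assumptions 4.1–4.3 hold.

(a) Let $k\in[d]$ and $T\ge8\sqrt\kappa$. With probability at least $1-\delta$,
$$
\|\mathbf a_p-\mathbf w^*\|_2\le\max\Big\{2^{-p}D,\ \frac{64\Delta}\lambda\Big\}\quad\text{for all }p\le P,
$$
the output has error at most $64\Delta/\lambda$, and each client makes at most $C(\ell^2Td/m+\ell k)$ evaluations.

(b) Given a budget $q$, put $\ell=\log\big(3m^2ndq(1+LD/\sigma)/\delta\big)$. If
$$
q\ge C\ell^2\Big(1+\frac{d\sqrt\kappa}m\Big),
$$
then $k$ and $T$ can be chosen so that, with probability at least $1-\delta$, SPLIT-0 finishes within budget $q$ and
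$$
\|\hat{\mathbf w}-\mathbf w^*\|_2\le\frac{Cs\ell^4}{\lambda}\left(\sqrt{1+\frac dq}\,\Big(\alpha+\sqrt{\frac dm}\Big)+\chi\sqrt\alpha\right).
$$

We prove this in Appendix A.2. To enforce the budget on every run, the federator stops and returns $\mathbf a_0$ before any client would exceed it.

Suppose $mn\ge d$, so that $s\le\sqrt2\sigma/\sqrt n$. Then part (b) with $\chi=0$ gives (1). Equivalently, every target error $r$ above $\tilde O(s(\rho+\chi\sqrt\alpha)/\lambda)$ is reached with
$$
\tilde O\left(1+\frac{d\sqrt\kappa}{m}+\frac{\sigma^2d}{\lambda^2nr^2}\Big(\alpha^2+\frac dm\Big)\right) \tag{3}
$$
evaluations per client. The costs of conditioning and of accuracy add. For $m\ge\sqrt\kappa$, each client needs only $\tilde O(d)$ evaluations to reach the floor.

### 4.4 Optimality

**Theorem 4.6 (Lower Bound).** Consider any randomized interactive protocol with budget $q\ge1$ and unlimited communication and computation. Let $\mathcal W$ be the centered ball of diameter $D$. There are an instance satisfying Assumptions 4.1–4.3 with $L=L_F=\lambda$, a set $\mathcal B$ chosen independently of the data, and an attack such that
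$$
\big(\mathbb E\|\hat{\mathbf w}-\mathbf w^*\|_2^2\big)^{1/2}\ge c\min\left\{D,\ \frac\sigma{\lambda\sqrt n}\sqrt{1+\frac dq}\Big(\frac{\alpha}{\log(2m)}+\sqrt{\frac dm}\Big)\right\}.
$$

We prove this in Appendix A.3. The instance is also admissible for all larger $L$ and $L_F$.

Our output lies in $\mathcal W$, so taking $\delta$ polynomially small turns Theorem 4.5 into a mean-square bound. For $mn\ge d$, the exhaustive variant is therefore minimax optimal up to logarithmic factors at every budget covered by the theorem. The polynomial-time variant is optimal in the same sense whenever $q\le\alpha d$, or $\alpha m\le d$, or $\alpha$ is a constant. We do not prove that the factor $\sqrt\kappa$ in (3) is necessary.

## 5 Related Work

**Zero-Order Optimization.** The closest work is [1]. Egger, Bakshi and Bitar [2] extend it to non-convex losses and heterogeneous data, keeping common directions. Fang et al. [6] obtain a speedup in the number of clients without adversaries. Paul et al. [7] study asynchronous robust learning from directional derivative estimates. Correcting a reference vector by a sketched residual is the idea of SEGA [8]. Our optimizer is the accelerated stochastic method of Lan [9], restarted as in [10].

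**Byzantine Resilience.** Yin et al. [3] established the benchmark $\alpha/\sqrt n+\sqrt{d/(mn)}$, and we follow their covering argument. Zhu et al. [4] improved the dimension dependence through high-dimensional robust estimation. Alistarh, Allen-Zhu and Li [11] showed that it suffices to control accumulated gradient errors and their inner products with the iterates. We use the same decomposition, but our filter keeps no history of individual clients.

**Robust Estimation.** Matrix multiplicative weights [12] were used to filter a fixed sample in [13, 14]. Detecting outliers through excess variance over an isotropic baseline goes back to [15]. Gaussian averaging to pass from directions to matrices appears in [16]. Our additions are the pilot in the eigenbasis of the filter and the use of orthogonal blocks, which let these tools work online with $\tilde O(d)$ scalars per step.

**Lower Bounds.** Without adversaries, limited communication is known to produce a term analogous to $d/\sqrt{qmn}$ [17]. For non-interactive inference on discrete distributions, [18, 19] show that information constraints strengthen manipulation attacks. Theorem 4.6 exhibits this effect for adaptive function evaluations.

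## 6 Conclusion

Clients can share the cost of zero-order optimization even when almost half of them are Byzantine. SPLIT-0 reduces the optimization cost per client from $d\kappa$ to $\tilde O(1+d\sqrt\kappa/m)$, and its exhaustive variant has nearly optimal error at every larger budget. It remains open whether the same guarantee is possible with $\tilde O(\sqrt\kappa)$ rounds and a seed-based downlink. Our results are theoretical, and we have not tested the method experimentally.

## A Proofs

Throughout, "w.h.p." means with probability at least $1-e^{-10\ell}$. Put $\boldsymbol\xi_i(\mathbf w)=\nabla F_i(\mathbf w)-\nabla F(\mathbf w)$ and $\iota=dL\mu$. The definitions give
$$
\frac{\epsilon}{4m}\le\beta\le\min\Big\{\rho,\frac{1-\epsilon}2\Big\},\qquad \beta\sqrt\omega\le2\rho,\qquad \beta\omega\le\alpha+\frac dm,\qquad \theta\le3U,\qquad \iota\le\frac A{\sqrt m}. \tag{4}
$$
By smoothness, an honest answer differs from the directional derivative by at most $L\mu/2$.

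### A.1 Proof of Theorem 4.4

We begin with a standard martingale inequality, two lemmas on the data, and a lemma on random projections.

**Lemma A.1.** Let $X_t$ be $\mathcal F_{t+1}$-measurable with $|X_t|\le W$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For fixed $0<\phi\le1/W$, w.h.p.,
$$
\sum_tX_t\le\sum_t\mathbb E_tX_t+\phi\sum_t\mathbb E_tX_t^2+\frac{10\ell}\phi .
$$
In particular, if $X_t\ge0$, then w.h.p. $\sum_t X_t\le2\sum_t\mathbb E_tX_t+10\ell W$.

*Proof.* Since $e^x\le1+x+x^2$ for $x\le1$, the process $\exp\sum_t(\phi X_t-\phi\mathbb E_tX_t-\phi^2\mathbb E_tX_t^2)$ is a supermartingale. Apply Markov's inequality. For the last claim take $\phi=1/W$. ∎

**Lemma A.2.** W.h.p., for all $\mathbf w\in\mathcal W$ and $S\subseteq[m]$,
$$
\Big\|\sum_{i\in S}\boldsymbol\xi_i(\mathbf w)\Big\|_2\le A\Big(|S|+\frac d{\sqrt\omega}\Big),\qquad \Big\|\sum_{i=1}^m\boldsymbol\xi_i(\mathbf w)\Big\|_2\le A\sqrt{md}. \tag{5}
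$$

*Proof.* Fix $\mathbf w$, $S$ and a unit vector $\mathbf h$. By Assumption 4.3 and Chernoff's bound, with probability at least $1-e^{-x}$,
$$
\sum_{i\in S}\langle\mathbf h,\boldsymbol\xi_i(\mathbf w)\rangle\le\sigma\big(\sqrt{2|S|x/n}+2x/n\big).
$$
Take a $1/2$-net of $\mathbb S^d$ of size at most $5^d$ and a $\sigma/(Lmn)$-net of $\mathcal W$ of size at most $e^{d\ell}$. There are at most $m^j$ sets of size $j$. Apply a union bound with $x=C\ell(d+|S|)$, and separately with $x=C\ell d$ for $S=[m]$. Each $\boldsymbol\xi_i$ is $2L$-Lipschitz, so passing from the net to $\mathcal W$ costs at most $2\sigma/n$.

The two norms in (5) are thus at most
$$
C\sigma\ell\Big(\frac{|S|+\sqrt{|S|d}}{\sqrt n}+\frac dn\Big)\quad\text{and}\quad C\sigma\ell\Big(\sqrt{\frac{md}n}+\frac dn\Big).
$$
Let $d_0=\min\{d,\sqrt{md}\}$. The result follows from $\sqrt{|S|d}\le|S|+d_0$, $\sigma d/n\le sd_0$ and $d_0\le\sqrt2d/\sqrt\omega$. ∎

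From now on we condition on data satisfying (5).

**Lemma A.3.** Fix $\mathbf w\in\mathcal W$ and write $\boldsymbol\xi_i=\boldsymbol\xi_i(\mathbf w)$. For every $\mathbf h\in\mathbb R^d$,
$$
\sum_i\big(|\langle\mathbf h,\boldsymbol\xi_i\rangle|-A\|\mathbf h\|_2\big)_+\le\frac{2Ad}{\sqrt\omega}\|\mathbf h\|_2. \tag{6}
$$
Moreover, for every $M\succeq0$ with $\operatorname{tr}M\le1$, there is a set $G$ of at least $(1-\beta)m$ honest clients such that
$$
\|\boldsymbol\xi_i\|_M\le CB\ \text{ and }\ \|\boldsymbol\xi_i\|_2\le CH\quad(i\in G),\qquad \Big\|\sum_{i\in G}\boldsymbol\xi_i\Big\|_2\le3Am\rho .
$$

*Proof.* For (6), apply (5) to the two sets on which $\pm\langle\mathbf h,\boldsymbol\xi_i\rangle>A\|\mathbf h\|_2$. Averaging (6) over $\mathbf h\sim N(0,M)$ and using Jensen's inequality gives
$$
\sum_i\big(\sqrt{2/\pi}\,\|\boldsymbol\xi_i\|_M-A\big)_+\le2Ad/\sqrt\omega .
$$
Let $\nu=\beta-\alpha=\epsilon d/(2m\omega)$. At most $\nu m/2$ summands exceed $8B/\epsilon$. So $\|\boldsymbol\xi_i\|_M\le CB$ with at most $\nu m/2$ exceptions.

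If $m\ge d$, the same argument with $I/d$ gives $\|\boldsymbol\xi_i\|_2\le CH$ with at most $\nu m/2$ exceptions. If $m<d$, then (5) bounds the norm of every signed sum $\sum_i\pm\boldsymbol\xi_i$ by $3A\sqrt{md}$. Averaging its square over the signs gives $\sum_i\|\boldsymbol\xi_i\|_2^2\le9mH^2$. Here $\nu\ge\epsilon/4$, so Markov's inequality gives the same conclusion.

Remove both sets of exceptions and $\mathcal B$ to obtain $G$. Applying (5) to $[m]$ and $[m]\setminus G$ bounds the sum over $G$ by $A(2\sqrt{md}+\beta m)\le3Am\rho$. ∎

**Lemma A.4.** Let $\Pi$ project onto a uniformly random $k$-dimensional subspace. Fix $\mathbf v$ and let $\mathbf S=\frac dk\Pi\mathbf v$. Then
$$
\mathbb E\mathbf S=\mathbf v,\qquad \mathbb E\,\mathbf S\mathbf S^\intercal=a\|\mathbf v\|_2^2I+a'\mathbf v\mathbf v^\intercal
$$
for some $a\ge0$ and $1\le a'\le3$. For fixed $M\succeq0$ with $\operatorname{tr}M\le1$, w.h.p.,
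$$
\|\mathbf S\|_2\le C\sqrt{\ell b}\,\|\mathbf v\|_2,\qquad \|\mathbf S-\mathbf v\|_M\le C\ell\|\mathbf v\|_2/\sqrt k .
$$

*Proof.* The case $k=d$ is trivial. Let $k<d$ and $\|\mathbf v\|_2=1$. By rotational invariance,
$$
\Pi\mathbf v=x\mathbf v+\sqrt{x(1-x)}\,\mathbf o,
$$
where $x\sim\mathrm{Beta}(\frac k2,\frac{d-k}2)$ and $\mathbf o$ is an independent uniform unit vector orthogonal to $\mathbf v$. The Beta moments give $\mathbb E\mathbf S=\mathbf v$ and
$$
a=\frac{d(d-k)}{k(d-1)(d+2)},\qquad a'=1+\frac{2(d-k)}{k(d+2)}-a\in[1,3].
$$

By concentration on the sphere [20, Chapter 5], a nonnegative $1$-Lipschitz function of a uniform unit vector in $\mathbb R^{d'}$ is within $C\sqrt{\ell/d'}$ of its root mean square, except with probability $e^{-11\ell}$. Thus, w.h.p.,
$$
|\sqrt x-\sqrt{k/d}|\le C\sqrt{\ell/d},\qquad \|\mathbf o\|_M\le C\sqrt{\ell/d}.
$$
These imply $\sqrt x\le C\sqrt{\ell k/d}$ and $|dx/k-1|\le C\ell/\sqrt k$. Substitute into the decomposition and use $d/k\le2b$. ∎

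We now prove the theorem. Steps 1–4 apply to both variants.

**Step 1: The pilot.** In step $t$, apply Lemma A.3 at $\mathbf y_t$ with $M=(\bar M_t+\mathbf u\mathbf u^\intercal)/4$. The resulting set $G_t$ is determined before any client of this step is drawn. Write $\boldsymbol\xi_i=\boldsymbol\xi_i(\mathbf y_t)$ and $\mathbf r_t=\nabla F(\mathbf y_t)-\mathbf c_t$.

For a pilot direction $\mathbf z_r$, put $\varsigma_r^2=\frac1m\sum_{i\in G_t}\langle\mathbf z_r,\boldsymbol\xi_i\rangle^2$. By Markov's inequality, at least $(1-\beta-\epsilon/4)m\ge(\frac12+\frac\epsilon4)m$ clients lie in $G_t$ and satisfy $|\langle\mathbf z_r,\boldsymbol\xi_i\rangle|\le2\varsigma_r/\sqrt\epsilon$. By Hoeffding's inequality, w.h.p. they supply a majority of the answers. In that case
$$
|\langle\mathbf z_r,\mathbf r_t\rangle|\le2\varsigma_r/\sqrt\epsilon+L\mu/2 .
$$
Square and sum over $r$, once with unit weights and once with the eigenvalues of $\bar M_t$ as weights. Since $L\mu\le A$, we obtain, except with probability $de^{-10\ell}$,
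$$
\|\mathbf r_t\|_2\le CH,\qquad\|\mathbf r_t\|_{\bar M_t}\le CB. \tag{7}
$$

**Step 2: Good blocks pass the filter.** Call a block *good* if its client lies in $G_t$, and *bad* otherwise. Let $\mathbb E_t$ condition on everything up to and including the pilot of step $t$. For a good block with client $i$ and projection $\Pi_j$, set
$$
\mathbf S_j=\frac dk\Pi_j(\mathbf r_t+\boldsymbol\xi_i),\qquad \mathbf N_j=\mathbf S_j-\mathbf r_t-\boldsymbol\xi_i .
$$
The unfiltered correction is within distance $\iota$ of $\mathbf S_j$.

Let $\mathcal E_t$ be the event that (7) holds and that all good blocks, including twins, satisfy the bounds of Lemma A.4 with $M=(\bar M_t+\mathbf u\mathbf u^\intercal)/4$. No constant so far depends on $C_1$. Hence, for large $C_1$, every good block is accepted on $\mathcal E_t$ and satisfies
$$
\|\mathbf Y_{t,j}-\mathbf S_j\|_2\le\iota,\qquad |\langle\mathbf h,\mathbf Y_{t,j}-\mathbf r_t\rangle|\le\theta\quad\text{for }\mathbf h\in\{\mathbf u,\mathbf v_t\}. \tag{8}
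$$

Whenever we use Lemma A.1 below, we first multiply the variable of step $t$ by the indicator of $\mathcal E_t$. This changes nothing on $\bigcap_t\mathcal E_t$, where we draw our conclusions. Given (7), the event $\mathcal E_t$ fails with probability at most $2de^{-10\ell}$, and always $\|\mathbf S_j\|_2\le CdH$. The indicator therefore changes the conditional means of the linear expressions in $\mathbf S_j$ below by at most $CA\rho$, and those of the quadratic expressions by at most $CA^2$.

**Step 3: Good blocks and the known direction.** Define
$$
\Delta_0=\ell\big(\eta\theta+U/\sqrt T+A\rho\big).
$$
By (4), $\Delta_0\le Cs\ell^3(\rho\sqrt{d/k}+\sqrt{d/T})$.

Each $\mathbf Y_{t,j}$ lies in the span of its block, whatever the client answers. The corrections of a step are therefore orthogonal, and the norm test gives
$$
Q_t\preceq U^2I,\qquad \|\mathbf e_t\|_2\le\|\mathbf r_t\|_2+U\le CU. \tag{9}
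$$
This proves the first claim of the theorem.

Let $\beta_t$ be the fraction of bad blocks in step $t$. Since $\mathbb E_t\beta_t\le\beta$, Lemma A.1 gives
$$
\sum_t\beta_t\le C\ell\eta T. \tag{10}
$$

Split $\mathbf e_t=\frac1b\sum_j(\mathbf Y_{t,j}-\mathbf r_t)$ into the contributions of good and bad blocks. Along $\mathbf u$ or $\mathbf v_t$, the good contribution has absolute value at most $\theta$, by (8). Its conditional mean has absolute value at most $CA\rho$, by Lemmas A.3 and A.4 and $\iota\le A\rho$. Apply Lemma A.1 with weights $\pm t/T$ and $\phi=1/(\theta\sqrt T)$. It shows that the good blocks contribute at most $CT^2\Delta_0$ to each sum in the theorem.

For every block, the filter and (7) give $|\langle\mathbf v_t,\mathbf Y_{t,j}-\mathbf r_t\rangle|\le C\theta$. By (10), the bad blocks also contribute at most $CT^2\Delta_0$ to the sum involving $\mathbf v_t$.

It remains to bound
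$$
\mathcal R=\frac1{Tb}\sum_t\sum_{j\text{ bad}}|\zeta_{t,j}|,\qquad \zeta_{t,j}=\langle\mathbf u,\mathbf Y_{t,j}-\mathbf r_t\rangle .
$$

**Step 4: The unknown direction.** Let $\Phi_t=\operatorname{tr}\exp(\eta U^{-2}\sum_{t'\le t}Q_{t'})$. We use (9), the bound $e^x\le1+(1+\eta)x$ on $[0,\eta]$, and the Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ for symmetric matrices. They give
$$
\Phi_t\le\Phi_{t-1}\exp\big((1+\eta)\eta U^{-2}\operatorname{tr}(M_tQ_t)\big).
$$
Since $\Phi_0=d$,
$$
\sum_t\mathbf u^\intercal Q_t\mathbf u\le(1+\eta)\sum_t\operatorname{tr}(M_tQ_t)+\frac{U^2\log d}\eta .
$$
Every correction satisfies $\|\mathbf Y_{t,j}\|_{M_t}\le\theta$. Separating good and bad blocks and using (10), we get
$$
\frac1b\sum_t\sum_{j\text{ bad}}\langle\mathbf u,\mathbf Y_{t,j}\rangle^2\le\sum_t\Xi_t+C\ell\eta T\theta^2+\frac{\ell U^2}\eta, \tag{11}
$$
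where
$$
\Xi_t=\frac1b\sum_{j\text{ good}}\big(\|\mathbf Y_{t,j}\|_{M_t}^2-\langle\mathbf u,\mathbf Y_{t,j}\rangle^2\big).
$$

Put $\tau_t=\langle\mathbf u,\mathbf r_t\rangle$ if (7) holds, and $\tau_t=0$ otherwise. Both $M_t$ and $\mathbf u\mathbf u^\intercal$ have trace one, so the isotropic term of Lemma A.4 cancels. Given (7) and a client $i\in G_t$,
$$
\mathbb E\big[\|\mathbf S_j\|_{M_t}^2-\langle\mathbf u,\mathbf S_j\rangle^2\big]
=a'\big(\|\mathbf r_t+\boldsymbol\xi_i\|_{M_t}^2-\langle\mathbf u,\mathbf r_t+\boldsymbol\xi_i\rangle^2\big)\le CB^2-\frac{\tau_t^2}2 .
$$
On $\mathcal E_t$, replacing $\mathbf S_j$ by $\mathbf Y_{t,j}$ costs at most
$$
C\iota(\theta+|\tau_t|)\le\tau_t^2/8+C(\eta\theta^2+B^2),
$$
because $\iota^2/\eta\le CA^2$ by (4). A block is good with probability at least $1/2$. Hence
$$
\mathbb E_t\Xi_t\le C(B^2+\eta\theta^2)-\tau_t^2/8 .
$$

On $\mathcal E_t$ we also have $|\Xi_t|\le C(\theta^2+\tau_t^2)\le CU^2$, so $\Xi_t^2\le CU^2(\theta^2+\tau_t^2)$. Lemma A.1 with $\phi=c\eta/U^2$ and small $c$ yields
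$$
\sum_t\Xi_t\le CT(B^2+\eta\theta^2)+\frac{C\ell U^2}\eta-\frac1{16}\sum_t\tau_t^2 .
$$
Insert this into (11) and move the last term to the left. Since $\zeta_{t,j}^2\le2\langle\mathbf u,\mathbf Y_{t,j}\rangle^2+2\tau_t^2$,
$$
\frac1{Tb}\sum_t\sum_{j\text{ bad}}\zeta_{t,j}^2\le CV,\qquad V=B^2+\ell\Big(\eta\theta^2+\frac{U^2}{\eta T}\Big). \tag{12}
$$
By (10) and the Cauchy–Schwarz inequality,
$$
\mathcal R\le C\sqrt{\ell\eta V}\le C(\Delta_0+\ell\sqrt\eta B)\le C(\Delta_0+\ell A\sqrt\alpha). \tag{13}
$$
The last step uses $\sqrt\eta B\le A(\sqrt\alpha+\rho)+B/\sqrt T$, which follows from (4). This is the required bound for $\chi=1$.

**Step 5: The exhaustive variant.** We show that $\mathcal R\le C\Delta_0$. This already follows from (13) if $m<d$, since then $\rho\ge1$. It also follows if $B^2\le\eta\theta^2+U^2/(\eta T)$. In the remaining case, $B\le\sqrt2A$ and $V\le2\ell B^2$.

Let $\bar\psi_t=\sum_{\mathbf h}\pi_t(\mathbf h)\psi_t(\mathbf h)\in[0,\Lambda]$. We bound its conditional mean by considering each pair of a block and its twin.

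A pair contains a bad block with probability at most $2\beta$. The filter bounds the $\pi_t$-average of $|\langle\mathbf h,\mathbf Y_{t,j}-\mathbf Y'_{t,j}\rangle|$ by $2\theta$ for every pair.

Now suppose both blocks are good, and fix $\mathbf h$. Since $A+\iota\le\theta/2$, on $\mathcal E_t$ the pair's term in $\psi_t(\mathbf h)$ is at most the sum over its two blocks of
$$
\big(|\langle\mathbf h,\boldsymbol\xi_i\rangle|-A\big)_++\big(|\langle\mathbf h,\mathbf N_j\rangle|-\theta/2\big)_+ .
$$
By (6), the first term has mean at most $2A\rho$. By Lemma A.4 with $M=\mathbf h\mathbf h^\intercal$, the second has mean at most $CdHe^{-10\ell}\le CA\rho$. Therefore $\mathbb E_t\bar\psi_t\le C(\beta\theta+A\rho)$.

Since $e^x\le1+2x$ on $[0,1]$, the normalizing sum of $\pi_t$ grows by a factor of at most $\exp(2\bar\psi_t/\Lambda)$ in step $t$. With Lemma A.1 and $\log|\mathcal N|\le d\ell$, this gives, for all $\mathbf h\in\mathcal N$,
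$$
\sum_t\psi_t(\mathbf h)\le2\sum_t\bar\psi_t+\Lambda d\ell\le CT(\beta\theta+A\rho)+C\Lambda d\ell\le CT\Delta_0 .
$$
Each $\psi_t$ is $2\sqrt b\,U$-Lipschitz. Taking the net point closest to $\mathbf u$, we obtain
$$
\sum_t\psi_t(\mathbf u)\le CT\Delta_0. \tag{14}
$$

Consider a bad block with a good twin, and let $y=(|\langle\mathbf u,\mathbf Y_{t,j}-\mathbf Y'_{t,j}\rangle|-2\theta)_+$. Applying (8) to the twin gives $y\le|\zeta_{t,j}|\le y+3\theta$. Hence
$$
|\zeta_{t,j}|\le3\theta+\min\{y,\Lambda\}+\zeta_{t,j}^2/\Lambda .
$$
By (10), (12) and (14), these blocks contribute at most $C(\ell\eta\theta+\Delta_0+V/\Lambda)\le C\Delta_0$ to $\mathcal R$.

By Lemma A.1, at most $Cb(\beta^2T+\ell)$ pairs consist of two bad blocks. By (12) and Cauchy–Schwarz, they contribute at most $C\sqrt{(\beta^2+\ell/T)V}\le C\Delta_0$. This proves the bound for $\chi=0$.

We used the events $\mathcal E_t$ and at most eight applications of Lemma A.1. The failure probability is at most $(3dT+8)e^{-10\ell}\le e^{-7\ell}$. ∎

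### A.2 Proof of Theorem 4.5

**One epoch.** Suppose $\|\mathbf a_p-\mathbf w^*\|_2\le R=R_p$, so that $\mathbf w^*\in\mathcal W_p$. Apply Theorem 4.4 with $\mathbf u$ the direction of $\mathbf w^*-\mathbf a_p$, chosen arbitrarily if this vector is zero.

Put $\mathbf d_t=\mathbf x_t-\mathbf x_{t-1}$ and $E_t=\frac{t(t+1)}2\big(F(\mathbf w_t)-F(\mathbf w^*)\big)$. Since $\mathbf w_t-\mathbf y_t=\frac2{t+1}\mathbf d_t$, smoothness and convexity at $\mathbf y_t$ give
$$
E_t\le E_{t-1}+t\langle\nabla F(\mathbf y_t),\mathbf x_t-\mathbf w^*\rangle+L_F\|\mathbf d_t\|_2^2 .
$$
The projection step satisfies
$$
t\langle\hat{\mathbf g}_t,\mathbf x_t-\mathbf w^*\rangle\le\frac\Gamma2\big(\|\mathbf x_{t-1}-\mathbf w^*\|_2^2-\|\mathbf x_t-\mathbf w^*\|_2^2-\|\mathbf d_t\|_2^2\big).
$$
Moreover, $-t\langle\mathbf e_t,\mathbf d_t\rangle\le t^2\|\mathbf e_t\|_2^2/\Gamma+\Gamma\|\mathbf d_t\|_2^2/4$. The condition $T\ge8\sqrt\kappa$ gives $\Gamma\ge4L_F$, so the terms in $\|\mathbf d_t\|_2^2$ have a nonpositive sum. Summing over $t$,
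$$
E_T\le\frac{\Gamma R^2}2+\sum_t\frac{t^2\|\mathbf e_t\|_2^2}\Gamma-\sum_tt\langle\mathbf e_t,\mathbf x_{t-1}-\mathbf w^*\rangle
\le\frac{\Gamma R^2}2+\frac{T^4\Delta^2}\Gamma+RT^2\Delta .
$$
The second inequality uses Theorem 4.4 and $\mathbf x_{t-1}-\mathbf w^*=R\mathbf v_t-\|\mathbf w^*-\mathbf a_p\|_2\mathbf u$.

Strong convexity and the optimality of $\mathbf w^*$ over $\mathcal W$ give $E_T\ge\lambda T^2\|\mathbf w_T-\mathbf w^*\|_2^2/4$. Since $R\ge64\Delta/\lambda$,
$$
\|\mathbf a_{p+1}-\mathbf w^*\|_2^2\le\frac{R^2}8+\frac{64\Delta^2}{\lambda^2}+\frac{4R\Delta}\lambda\le\frac{R^2}4\le R_{p+1}^2 .
$$

**Part (a).** The distance bound follows by induction from $\|\mathbf a_0-\mathbf w^*\|_2\le D$. For the output, note that $2^{-P}D\le e^{-\ell}D\le\sigma/(Lmn)\le\Delta/\lambda$.

The numbers of pilot queries and of blocks sent to a given client are binomial, with means at most $CPTd\ell/m$ and $2PTb/m$. By Lemma A.1, each is w.h.p. at most twice its mean plus $10\ell$. A pilot query costs at most two evaluations and a block at most $2k$. Since $bk\le d$ and $P\le3\ell$, the stated load follows.

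The total failure probability is at most $(2m+1)e^{-10\ell}+Pe^{-7\ell}\le\delta$.

**Part (b).** For a small constant $c$, choose
$$
k=\min\{d,\lfloor cq/\ell\rfloor\},\qquad T=\lfloor cmq/(d\ell^2)\rfloor .
$$
The hypothesis on $q$ ensures $k\ge1$ and $T\ge8\sqrt\kappa$. Since $T\le mq$, the value of $\ell$ is admissible. The load in part (a) is at most $q$. Finally,
$$
\sqrt{d/k}\le C\sqrt{\ell(1+d/q)},\qquad \sqrt{d/T}\le C\ell\rho\sqrt{d/q}.
$$
Substituting into (2) completes the proof. ∎

### A.3 Proof of Theorem 4.6

**The instance.** Let
$$
f(\mathbf w;\boldsymbol\gamma)=\frac\lambda2\|\mathbf w\|_2^2-\langle\mathbf w,\boldsymbol\gamma\rangle,\qquad \boldsymbol\gamma\sim N(\sigma\boldsymbol\vartheta/\sqrt n,\ \sigma^2I).
$$
If $\|\boldsymbol\vartheta\|_2\le r_0=\lambda\sqrt nD/(2\sigma)$, then $\mathbf w^*=\sigma\boldsymbol\vartheta/(\lambda\sqrt n)$. It suffices to bound the error in estimating $\boldsymbol\vartheta$.

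An evaluation by client $i$ reveals one linear functional of its rescaled sample mean, which has law $N(\boldsymbol\vartheta,I)$. By Gram–Schmidt, we may assume that each client queries at most $\bar q=\min\{q,d\}$ adaptively chosen orthonormal directions. Given the past, the honest answer for a direction $\mathbf z$ has law $N(\langle\mathbf z,\boldsymbol\vartheta\rangle,1)$.

We reveal all these answers and all random coins of the protocol to the federator. Our Byzantine clients will run the protocol with forged answers. The two terms of the theorem are proved separately, using $d/\bar q\ge(1+d/q)/2$.

**The statistical term.** Take $\mathcal B=\emptyset$. Each answer contributes one to the trace of the Fisher information $\mathcal I$, so $\operatorname{tr}\mathcal I\le m\bar q$. Put the prior with density $\prod_j h^{-1}\cos^2(\pi\vartheta_j/(2h))$ on $[-h,h]^d$, where $h=r_0/\sqrt d$. The van Trees inequality [21] bounds the Bayes mean-square error of every estimator below by
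$$
\frac{d^2}{\sup\operatorname{tr}\mathcal I+\pi^2d/h^2}\ge\frac12\min\Big\{\frac{d^2}{m\bar q},\ \frac{r_0^2}{\pi^2}\Big\}.
$$

**The Byzantine term.** Let $\alpha>0$, and set
$$
a=\frac\alpha8,\qquad p=1+\frac{\log(16m)}a,\qquad h=\min\Big\{\frac1{p\sqrt{8\bar q}},\ \frac{r_0}{\sqrt{8d}}\Big\}.
$$
Draw $\boldsymbol\vartheta\sim N(0,h^2I)$, and make each client Byzantine independently with probability $a$. Let $\mathbb P_0$ be the reference law under which all answers are independent standard normals. Under $\mathbb P_0$, the transcript is independent of $\boldsymbol\vartheta$.

For client $i$ with past directions $\mathbf z_r$ and answers $y_r$, define
$$
X_i=\sum_ry_r\langle\mathbf z_r,\boldsymbol\vartheta\rangle,\qquad V_i=\sum_r\langle\mathbf z_r,\boldsymbol\vartheta\rangle^2,\qquad \mathcal L_i=e^{X_i-V_i/2},\qquad \Psi_i=\frac{1-(1-a)\mathcal L_i}a .
$$
Here $\mathcal L_i$ is the likelihood ratio of an honest client. Given $\boldsymbol\vartheta$, both $\mathcal L_i$ and $\Psi_i$ are $\mathbb P_0$-martingales starting at one.

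A Byzantine client draws its next answer $y$ with density proportional to $\varphi(y)\Psi_i(y)_+$. Here $\varphi$ is the standard normal density and $\Psi_i(y)$ is the value of $\Psi_i$ after answering $y$. By the martingale property, the normalizing constant is at least the current value of $\Psi_i$. By telescoping, the client's likelihood ratio is at most $(\Psi_i)_+$.

Stop at the first time that some $\Psi_i\le0$. Averaged over $\mathcal B$, the stopped transcript has likelihood ratio at most
$$
\prod_i\big((1-a)\mathcal L_i+a(\Psi_i)_+\big)=\prod_i\max\{1,(1-a)\mathcal L_i\}. \tag{15}
$$
This equals one if the process never stops. If client $i$ causes the stop, it is at most $\mathcal L_i\le(1-a)^{p-1}\mathcal L_i^p$.

The stopped process $e^{2pX_i-2p^2V_i}$ has $\mathbb P_0$-mean one. Given the full transcript under $\mathbb P_0$, the final value of $V_i/h^2$ is chi-squared with at most $\bar q$ degrees of freedom. By Cauchy–Schwarz, the stopped ratio therefore satisfies
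$$
\mathbb E_0\mathcal L_i^p\le\big(\mathbb E_0e^{2p^2V_i}\big)^{1/2}\le(1-4p^2h^2)^{-\bar q/4}\le2 .
$$
Under the attack, the process thus stops with probability at most $2m(1-a)^{p-1}\le1/8$.

Under $\mathbb P_0$, the estimate $\hat{\boldsymbol\vartheta}$ is independent of $\boldsymbol\vartheta$. Among balls of a given radius, the centered one has the largest Gaussian measure. Hence
$$
\mathbb P_0\big(\|\hat{\boldsymbol\vartheta}-\boldsymbol\vartheta\|_2\le h\sqrt d/20\big)\le\mathbb P(\chi_d^2\le d/400)\le(\sqrt e/20)^d\le1/8 .
$$
By (15), the same event has probability at most $1/4$ under the attack.

By Markov's inequality, each of the events $|\mathcal B|>\alpha m$ and $\|\boldsymbol\vartheta\|_2>r_0$ has probability at most $1/8$. So some fixed admissible pair $(\boldsymbol\vartheta,\mathcal B)$ causes, with probability at least $1/2$, an error of at least
$$
\frac{h\sqrt d}{20}\ge c\min\Big\{r_0,\ \frac{\alpha}{\log(2m)}\sqrt{\frac d{\bar q}}\Big\}.
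$$
Take the larger of the two root-mean-square bounds and multiply by $\sigma/(\lambda\sqrt n)$. ∎
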